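# On Exact Conditions for the Solution Continuity of Parametric Generalized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized systems with compact convex constraint sets, an ordering cone having a base, and continuous bifunctions that vanish on the diagonal and are cone-convex in the second variable. For a cone-monotone bifunction, the efficient solution mapping is shown to be lower semicontinuous under all perturbations, on all compact convex subsets of the constraint set, if and only if the bifunction vanishes identically on no segment. For cones with nonempty interior, we give criteria of the same kind for Hausdorff continuity and for continuity. All three criteria extend to a pseudomonotone class. If a midpoint condition weaker than strict monotonicity holds at every parameter, we prove that each continuous selection of efficient solutions extends from a closed set to the whole metric parameter space. These results strengthen the lower semicontinuity part of a theorem of Chen and Li, and they correct its upper semicontinuity part, to which we give a counterexample.

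**Key words:** *parametric generalized systems, efficient solutions, lower semicontinuity, Hausdorff continuity, continuous selections, scalarization*

**Mathematics Subject Classification:** *49K40, 90C31, 49J53, 54C65*

## 1 Introduction

Generalized systems, also called vector equilibrium problems, include vector optimization problems and vector variational inequalities. The dependence of their solution sets on parameters has received much attention. Efficient solutions are harder to treat than weak efficient ones, because they need not form a closed set, even for strongly monotone vector variational inequalities [16].

The usual approach to lower semicontinuity is to scalarize by a fixed linear functional and to show that each scalar problem is stable. Cheng and Zhu [8] used it for weak vector variational inequalities, and Gong [12] for weak vector equilibrium problems. Gong and Yao [14] treated efficient solutions of strictly monotone systems with the help of their density theorem [13]. Chen and Li [6] removed a uniform compactness assumption from these results. Their main theorem [6, Theorem 3.3] asserts that the efficient solution mapping is even continuous. Later papers relaxed strict monotonicity or admitted set-valued data, see [5, 7, 17, 18, 21]. Han and Gong [15] replaced monotonicity by a concavity hypothesis, and Wong [22] imposed monotonicity or degree conditions on an unperturbed vector variational inequality. These results give sufficient conditions. Anh and Hung [1] obtained necessary and sufficient conditions for strong vector quasiequilibrium problems, in terms of a gap function of the entire perturbed family.

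In this paper, we determine which property of the unperturbed bifunction should replace strict monotonicity. We work with continuous, cone-convex data that vanish on the diagonal, on compact convex sets, and we assume that the cone has a base. A stability property is called *hereditary* if it holds on every compact convex subset of the constraint set and under every perturbation by such data, monotone or not. The results are as follows.

- Under a pseudomonotonicity condition (P), which every monotone bifunction satisfies, hereditary lower semicontinuity of the efficient solution mapping is equivalent to the absence of flat segments (Theorem 3.3). The cone may have empty interior, and the scalarized problems may be unstable.
- Under (P), and for cones with nonempty interior, we also characterize hereditary Hausdorff continuity and hereditary continuity (Theorem 3.6). Strict monotonicity gives the first property but not the second, and [6, Theorem 3.3] is false as stated (Example 3.4). Corollary 3.7 is a corrected version.
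- If a midpoint condition (M) holds at every parameter, then continuous selections of the efficient solution mapping extend from closed sets of parameters (Theorem 6.3). This is much stronger than lower semicontinuity, and it applies under the hypotheses of [6]. It also shows that the efficient solution sets are absolute retracts.

The last result has the conclusion of Michael's selection theorem [20], although the solution sets need be neither closed nor convex. Connectedness and path connectedness results for these sets appear in [13, 23], and contractibility results for optimization problems in [4, 19]. We do not treat set-valued or nonconvex data.

Section 2 contains the definitions and the conditions on the bifunction. Sections 3, 4 and 5 deal with efficient, weak efficient and proper efficient solutions. Section 6 is devoted to continuous selections.

## 2 Preliminaries

Let $X$ and $Y$ be real Hausdorff topological vector spaces, with $Y$ locally convex. Let $C\neq\{0\}$ be a pointed closed convex cone in $Y$, and write $a\le b$ for $b-a\in C$. Put
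$$C^*=\{f\in Y^*\mid f\ge0\text{ on }C\},\qquad C^\sharp=\{f\in Y^*\mid f>0\text{ on }C\setminus\{0\}\}.$$
We assume throughout that $C^\sharp\ne\emptyset$, that is, $C$ has a base. By separation, if $y\notin C$, then $f(y)<0$ for some $f\in C^*$.

We fix a nonempty convex set $\Gamma\subset C^\sharp$ with $\Gamma+C^*\subset\Gamma$, for instance $\Gamma=C^\sharp$, and an element $g\in\Gamma$. We also fix $e\in C\setminus\{0\}$, taken in $\operatorname{int}C$ if this set is nonempty. The segment joining $x$ and $z$ is $[x,z]$. We write $(x,z]=[x,z]\setminus\{x\}$ and $m(x,z)=(x+z)/2$.

**Definition 2.1.** Let $\Lambda$ be a metric space, $S:\Lambda\to2^X$ and $\mu_0\in\Lambda$. At $\mu_0$, the mapping $S$ is

(i) *lower semicontinuous* (l.s.c.) if each open set meeting $S(\mu_0)$ meets $S(\mu)$ for all $\mu$ near $\mu_0$;

(ii) *upper semicontinuous* (u.s.c.) if each open set containing $S(\mu_0)$ contains $S(\mu)$ for all $\mu$ near $\mu_0$;

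(iii) *H-l.s.c.* (resp. *H-u.s.c.*) if, for each neighborhood $B_0$ of $0$, we have $S(\mu_0)\subset S(\mu)+B_0$ (resp. $S(\mu)\subset S(\mu_0)+B_0$) for all $\mu$ near $\mu_0$.

It is *continuous* if it is l.s.c. and u.s.c., and *Hausdorff continuous* (H-continuous) if it is H-l.s.c. and H-u.s.c.

**Definition 2.2.** (i) A *system* $(K,G)$ consists of a nonempty compact convex set $K\subset X$ and a continuous mapping $G:K\times K\to Y$ such that $G(x,x)=0$ and $G(x,\cdot)$ is $C$-convex for every $x\in K$. The last requirement means
$$G(x,ty+(1-t)y')\le tG(x,y)+(1-t)G(x,y'),\qquad y,y'\in K,\ t\in[0,1].$$

(ii) A *parametric system* $(A,F)$ over a metric space $\Lambda$ consists of a continuous mapping $A:\Lambda\to2^X$ and a continuous mapping
$$F:\mathcal D=\{(x,y,\mu)\mid \mu\in\Lambda,\ x,y\in A(\mu)\}\to Y$$
such that each $(A(\mu),F(\cdot,\cdot,\mu))$ is a system. It is a *perturbation* of $(K,G)$ at $\mu_0$ if $A(\mu_0)=K$ and $F(\cdot,\cdot,\mu_0)=G$.

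The sets of efficient, weak efficient and $f$-efficient solutions of a system are
$$V(K,G)=\{x\in K\mid G(x,y)\notin-C\setminus\{0\},\ \forall y\in K\},$$
$$V_W(K,G)=\{x\in K\mid G(x,y)\notin-\operatorname{int}C,\ \forall y\in K\},$$
$$V_f(K,G)=\{x\in K\mid f(G(x,y))\ge0,\ \forall y\in K\}.$$
Put $V_\Gamma=\bigcup_{f\in\Gamma}V_f$. Then $V_\Gamma\subset V\subset V_W$, where $V_W$ is considered only if $\operatorname{int}C\ne\emptyset$. For a parametric system, $V(\mu)$ stands for $V(A(\mu),F(\cdot,\cdot,\mu))$, and similarly for the other sets.

We say that $V$ is *hereditarily l.s.c.* for $(K,G)$ if it is l.s.c. at $\mu_0$ for every perturbation at $\mu_0$ of every system $(K',G)$ with $K'\subset K$ nonempty, compact and convex. The same wording is used for the other continuity notions and solution sets.

We need Ky Fan's inequality in the following form.

**Proposition 2.3** ([10]). *Let $K\subset X$ be nonempty, compact and convex. Let $h:K\times K\to\mathbb R$ be continuous, convex in the second variable, and zero on the diagonal. Then some $z\in K$ satisfies $h(z,y)\ge0$ for all $y\in K$.*

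In particular, $V_f(K,G)\neq\emptyset$ for all $f\in C^*$.

**Proposition 2.4.** *Let $(A,F)$ be a parametric system, let $\mathcal A=\{(\mu,z)\mid z\in A(\mu)\}$, and let $\mu_0\in\Lambda$.*

(i) *If $\mu_\alpha\to\mu_0$ and $z_\alpha\in A(\mu_\alpha)$, then a subnet of $\{z_\alpha\}$ converges to a point of $A(\mu_0)$.*

(ii) *If $\emptyset\ne S(\mu)\subset A(\mu)$ for all $\mu$ and $S$ is l.s.c. at $\mu_0$, then $S$ is H-l.s.c. at $\mu_0$.*

(iii) *Let $\theta:\mathcal D\to\mathbb R$ be continuous, let $Z$ be closed in $\mathcal A$, and let $x\in A(\mu_0)$. Suppose that $\theta(z,x,\mu_0)<0$ whenever $(\mu_0,z)\in Z$. Then there are open neighborhoods $O$ of $\mu_0$ and $W$ of $x$ such that $\theta(z,u,\mu)<0$ whenever $\mu\in O$, $(\mu,z)\in Z$ and $u\in A(\mu)\cap W$.*

(iv) *If $\operatorname{int}C\ne\emptyset$, then $V_W$ is u.s.c. and has compact values.*

*Proof.* Parts (i) and (ii) follow from the compactness of the values of $A$; see [6, Propositions 2.2 and 2.3(ii)].

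(iii) Otherwise there are nets $\mu_\alpha\to\mu_0$, $u_\alpha\to x$ and $z_\alpha$ with $u_\alpha\in A(\mu_\alpha)$, $(\mu_\alpha,z_\alpha)\in Z$ and $\theta(z_\alpha,u_\alpha,\mu_\alpha)\ge0$. By (i), we may assume that $z_\alpha\to z\in A(\mu_0)$. Then $(\mu_0,z)\in Z$ and $\theta(z,x,\mu_0)\ge0$, a contradiction.

(iv) Suppose that $F(x,y,\mu_0)\in-\operatorname{int}C$. Since $F$ is continuous and $A$ is l.s.c., for every $(\mu,x')\in\mathcal A$ near $(\mu_0,x)$ there is $y'\in A(\mu)$ with $F(x',y',\mu)\in-\operatorname{int}C$. Hence the graph of $V_W$ is closed in $\mathcal A$. Together with (i), this gives both assertions. □

Recall that $G$ is *$C$-monotone* if $G(x,z)+G(z,x)\in-C$ for all $x,z$. It is *$C$-strictly monotone* if, in addition, this sum lies in $-\operatorname{int}C$ for $x\ne z$.

**Definition 2.5.** Let $(K,G)$ be a system and let $x,z\in K$ be distinct. We say that $z$ *blocks* $x$ if $G(z,y)\in C$ for all $y\in[x,z]$. The segment $[x,z]$ is *flat* if $G(u,v)\in C$ for all $u,v\in[x,z]$.

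For $C$-monotone $G$, flatness means that $G=0$ on $[x,z]\times[x,z]$. Being blocked by no point is a strict form of being a solution in the sense of Minty.

We shall use the following conditions, each required for all distinct $x,z\in K$. Those involving $\operatorname{int}C$ presuppose $\operatorname{int}C\neq\emptyset$.

- **(P)** If $z$ blocks $x$, then $G(x,y)\in-C$ for some $y\in(x,z]$.
- **(L)** If $z$ blocks $x$, then $G(x,y)\in-C\setminus\{0\}$ for some $y\in(x,z]$.
- **(H)** If $z$ blocks $x$, then $G(x,y)\in-\operatorname{int}C$ for some $y\in(x,z]$.
- **(U)** If $G(x,z)\in-C\setminus\{0\}$, then $G(x,y)\in-\operatorname{int}C$ for some $y\in(x,z]$.
- **(M)** $G(x,m(x,z))+G(z,m(x,z))\in-C\setminus\{0\}$.
- **(M°)** $G(x,m(x,z))+G(z,m(x,z))\in-\operatorname{int}C$.

All of them pass to convex subsets of $K$. Clearly (H) ⇒ (L) ⇒ (P) and (M°) ⇒ (M).

**Proposition 2.6.** *Let $(K,G)$ be a system.*

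(i) *(M) implies (L), and (M°) implies (H).*

(ii) *(P) holds if $G$ is $C$-monotone, and also if $-G(\cdot,y)$ is $C$-convex for every $y$.*

(iii) *(M) holds if $G(x,z)+G(z,x)\in-C\setminus\{0\}$ for all $x\ne z$, and (M°) holds if $G$ is $C$-strictly monotone.*

(iv) *(L) holds if and only if (P) holds and $K$ contains no flat segment.*

*Proof.* Let $x\ne z$, $m=m(x,z)$ and $d=G(x,m)+G(z,m)$. If $z$ blocks $x$, then $G(x,m)\le d$. This proves (i), and it shows that (P) holds if always $d\le0$. By $C$-convexity,
$$d\le\tfrac12\big(G(x,z)+G(z,x)\big).$$
If $-G(\cdot,m)$ is $C$-convex, then $d\le2G(m,m)=0$. These inequalities give (ii) and (iii).

(iv) The endpoints of a flat segment violate (L), since $C$ is pointed. Conversely, suppose that (P) holds and that (L) fails for $x,z$. Thus $z$ blocks $x$, and $G(x,\cdot)$ takes no value in $-C\setminus\{0\}$ on $[x,z]$. We show that $[x,z]$ is flat.

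By (P), $G(x,y)=0$ for some $y\in(x,z]$. For $v\in[x,y]$, convexity gives $G(x,v)\le0$, and so $G(x,v)=0$. For $v\in(y,z]$, write $y=(1-t)x+tv$ with $0<t<1$. Then $0=G(x,y)\le tG(x,v)$. Therefore $x$ blocks $z$.

Now let $u\in[x,z]\setminus\{x,z\}$ and $v\in[x,z]\setminus\{u\}$. Both $x$ and $z$ block $u$. Apply (P) to the endpoint that lies on the opposite side of $u$ from $v$. We obtain $v'$ with $G(u,v')\le0$ and $u=tv+(1-t)v'$ for some $0<t<1$. Hence
$$0=G(u,u)\le tG(u,v)+(1-t)G(u,v')\le tG(u,v).$$
Thus $[x,z]$ is flat. □

**Remark 2.7.** In [6, Theorem 3.3], $\operatorname{int}C$ and $C^\sharp$ are nonempty, $A$ is continuous with nonempty compact convex values, and
$$F(x,y,\mu)=\psi(y,\mu)+\varphi(x,y,\mu)-\psi(x,\mu).$$
Here $\psi$ and $\varphi$ are continuous, $\varphi(x,x,\mu)\in C$, $\varphi(\cdot,\cdot,\mu)$ is $C$-strictly monotone, and $\psi(\cdot,\mu)+\varphi(x,\cdot,\mu)$ is $C$-convex. The further boundedness assumptions made there hold automatically, by compactness. Monotonicity forces $\varphi(x,x,\mu)=0$. So $(A,F)$ is a parametric system that satisfies (M°), and hence (H), at every $\mu$.

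## 3 Continuity Criteria for the Efficient Solution Set

The basic lemma needs no monotonicity. Its proof lets the scalarizing functional depend on the unknown point. Combining finitely many functionals with variable coefficients is a classical device in existence theory, see Browder [3]. Here it is used to locate a solution.

**Lemma 3.1.** *Let $(A,F)$ be a perturbation of $(K,G)$ at $\mu_0$, and suppose that no point of $K$ blocks $x\in K$. Then every open neighborhood $U$ of $x$ meets $V_\Gamma(\mu)$ for all $\mu$ in a neighborhood of $\mu_0$. In particular, $x\in\operatorname{cl}V_\Gamma(K,G)$.*

*Proof.* Let $E=K\setminus U$. For each $w\in E$ there are $t_w\in(0,1]$ and $f_w\in C^*$ such that
$$f_w\big(G(z,z+t_w(x-z))\big)<0$$
holds at $z=w$, and hence for all $z\in K$ near $w$. Since $E$ is compact, finitely many pairs $(t_i,f_i)$, $1\le i\le n$, suffice for all $z\in E$. We take $n=0$ if $E=\emptyset$.

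Put $t=\min\{1,t_1,\dots,t_n\}$. By convexity and $G(z,z)=0$,
$$G(z,z+t(x-z))\le (t/t_i)\,G(z,z+t_i(x-z)).$$
Consequently,
$$\text{for each }z\in E\text{ there is }i\text{ with }f_i\big(G(z,z+t(x-z))\big)<0. \tag{3.1}$$

Define the following functions of $(z,u,\mu)\in\mathcal D$, where $k>0$ is a constant:
$$R=F(z,z+t(u-z),\mu),\qquad \lambda_i=\max\{0,-f_i(R)\},\qquad p=g+k\sum_{i=1}^n\lambda_if_i.$$
Then $p$ takes values in $\Gamma$, and
$$\theta:=p(R)=g(R)-k\sum_{i=1}^n\lambda_i^2$$
is continuous on $\mathcal D$. By (3.1) and the compactness of $E$, we can fix $k$ so large that $\theta(z,x,\mu_0)<0$ for all $z\in E$. Proposition 2.4(iii) gives open neighborhoods $O$ of $\mu_0$ and $W$ of $x$ such that
$$\theta(z,u,\mu)<0\quad\text{for }\mu\in O,\ u\in A(\mu)\cap W,\ z\in A(\mu)\setminus U. \tag{3.2}$$
As $A$ is l.s.c., we may assume that $A(\mu)\cap W\ne\emptyset$ for all $\mu\in O$.

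Fix $\mu\in O$ and $u\in A(\mu)\cap W$. The function $h(z,y)=p(z,u,\mu)(F(z,y,\mu))$ satisfies the hypotheses of Proposition 2.3 on $A(\mu)$. So there is $z\in A(\mu)$ with $h(z,y)\ge0$ for all $y\in A(\mu)$. This means that $z\in V_f(\mu)$ for $f=p(z,u,\mu)\in\Gamma$. The choice $y=z+t(u-z)$ gives $\theta(z,u,\mu)\ge0$, and so $z\in U$ by (3.2). □

For the converse statements, very simple perturbations suffice. Let $x,z\in K$ be distinct, and let $\ell$ be the affine function on $[x,z]$ with $\ell(x)=1$ and $\ell(z)=0$. The *tilt* associated with $(x,z)$ is
$$\Lambda=[-1,1],\qquad A(\mu)=[x,z],\qquad F(u,v,\mu)=G(u,v)+\mu\big(\ell(v)-\ell(u)\big)e.$$
It is a perturbation of $([x,z],G)$ at $0$. It leaves the sums $G(u,v)+G(v,u)$ unchanged, so it preserves monotonicity and strict monotonicity.

**Lemma 3.2.** *Consider the tilt associated with $(x,z)$.*

(i) *If (P) holds and $z$ blocks $x$, then $V(\mu)\subset\{z\}$ for $\mu>0$. If moreover $\operatorname{int}C\ne\emptyset$, then $V_W(\mu)\subset\{z\}$ for $\mu>0$.*

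(ii) *If $\operatorname{int}C\ne\emptyset$ and $x\in V_W(0)$, then $x\in V(\mu)$ for $\mu<0$.*

*Proof.* (i) Let $u\in[x,z]\setminus\{z\}$. Then $z$ blocks $u$, so $G(u,y)\le0$ for some $y\in(u,z]$. Since $\ell(y)<\ell(u)$, we get $F(u,y,\mu)\le-ce$ with $c>0$. Thus $F(u,y,\mu)$ lies in $-C\setminus\{0\}$, and in $-\operatorname{int}C$ if $e\in\operatorname{int}C$.

(ii) If $F(x,v,\mu)\le0$ for some $v\ne x$, then $G(x,v)\le-|\mu|(1-\ell(v))e$. Hence $G(x,v)\in-\operatorname{int}C$, contrary to $x\in V_W(0)$. □

**Theorem 3.3.** *Let $(K,G)$ be a system satisfying (P), for instance a $C$-monotone system. The following statements are equivalent:*

(i) *$K$ contains no flat segment;*

(ii) *$V$ is hereditarily l.s.c. for $(K,G)$;*

(iii) *$V$ is l.s.c. at $0$ for every tilt.*

*Proof.* Assume (i). Then (L) holds by Proposition 2.6(iv). Let $K'\subset K$ be nonempty, compact and convex. By (L), no point of $K'$ blocks a point of $V(K',G)$. Since $V_\Gamma\subset V$, Lemma 3.1 yields (ii).

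It is clear that (ii) implies (iii).

Finally, let $[x,z]$ be flat. Then $z$ blocks $x$, and $x\in V(0)$ for the associated tilt. By Lemma 3.2(i), the open set $X\setminus\{z\}$ misses $V(\mu)$ for all $\mu>0$. So (iii) fails. □

We turn to upper semicontinuity. Strict monotonicity does not guarantee it.

**Example 3.4.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $\Lambda=[0,1]$, $A(\mu)=[-1,3]$, $\psi=0$ and
$$F(x,y,\mu)=\varphi(x,y,\mu)=(y-x)\,(x-\mu,\ x-\mu-1).$$
Then $\varphi(x,y,\mu)+\varphi(y,x,\mu)=-(x-y)^2(1,1)$, and all hypotheses listed in Remark 2.7 hold.

If $x\le\mu$, then $F(x,3,\mu)\in-C\setminus\{0\}$. If $x\ge\mu+1$, then $F(x,-1,\mu)\in-C\setminus\{0\}$. If $\mu<x<\mu+1$, then $f=(\mu+1-x,\,x-\mu)\in C^\sharp$ annihilates $F(x,\cdot,\mu)$. Therefore
$$V(\mu)=V_{C^\sharp}(\mu)=\{x\mid\mu<x<\mu+1\}.$$
The open set $V(\mu_0)$ contains no $V(\mu)$ with $\mu\ne\mu_0$. Hence $V$ is u.s.c. at no point of $\Lambda$.

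This disproves [6, Theorem 3.3 and Corollary 3.4]. In the proof given there, the functional $f'$ depends on the index $\alpha$ but is treated as fixed. The correct criterion requires no monotonicity.

**Theorem 3.5.** *Let $\operatorname{int}C\ne\emptyset$ and let $(K,G)$ be a system.*

(i) *If $V(K,G)=V_W(K,G)$, then $V$ is u.s.c. at $\mu_0$ for every perturbation of $(K,G)$ at $\mu_0$.*

(ii) *If $\operatorname{cl}V(K,G)=V_W(K,G)$, then $V$ is H-u.s.c. at $\mu_0$ for every such perturbation.*

*If $X^*$ separates the points of $X$, both converses hold.*

*Proof.* We have $V(\mu)\subset V_W(\mu)$, and $V_W$ is u.s.c. This gives (i). It also gives (ii), because for each open neighborhood $B_0$ of $0$ the open set $V(\mu_0)+B_0$ contains $\operatorname{cl}V(\mu_0)$.

For the converses, fix $x\in V_W(K,G)$. The set $D=\{y\in K\mid g(G(x,y))<0\}$ is a countable union of compact sets and does not contain $x$. So there is a sequence $\xi_n\in X^*$ such that each $y\in D$ satisfies $\xi_n(y-x)\ne0$ for some $n$. After rescaling, $|\xi_n(y-x)|\le2^{-n}$ on $K$. The function $h(y)=\sum_n|\xi_n(y-x)|$ is continuous and convex on $K$, vanishes at $x$, and is positive on $D$. Consider the perturbation
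$$A(\mu)=K,\qquad F(u,v,\mu)=G(u,v)+\mu\big(h(v)-h(u)\big)e,\qquad\mu\in[0,1]. \tag{3.3}$$

Let $\mu>0$ and suppose that $F(x,y,\mu)\in-C\setminus\{0\}$. If $h(y)>0$, then $G(x,y)\in-\operatorname{int}C$, which is impossible. If $h(y)=0$, then $G(x,y)\in-C\setminus\{0\}$, so $y\in D$, which is also impossible. Hence $x\in V(\mu)$ for all $\mu>0$.

If $V$ is u.s.c. at $0$, the open set $X\setminus\{x\}$ cannot contain $V(0)$, so $x\in V(0)$. If $V$ is H-u.s.c. at $0$, then $x\in V(0)+B_0$ for every neighborhood $B_0$ of $0$, so $x\in\operatorname{cl}V(0)$. Since $V_W(K,G)$ is closed and contains $V(K,G)$, the converses follow. □

The next theorem makes no assumption on $X^*$.

**Theorem 3.6.** *Let $\operatorname{int}C\ne\emptyset$ and let $(K,G)$ be a system satisfying (P).*

(i) *$V$ is hereditarily H-continuous if and only if (H) holds.*

(ii) *$V$ is hereditarily continuous if and only if (U) holds and $K$ contains no flat segment.*

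*In each case, the hereditary property holds as soon as $V$ has the corresponding property at $0$ for every tilt.*

*Proof.* (i) Assume (H), and let $K'\subset K$ be nonempty, compact and convex. No point of $K'$ blocks a point of $V_W(K',G)$. Lemma 3.1 and Proposition 2.4(iv) give
$$\operatorname{cl}V_\Gamma(K',G)=\operatorname{cl}V(K',G)=V_W(K',G). \tag{3.4}$$
Thus $V$ is hereditarily H-u.s.c. by Theorem 3.5(ii). Since (H) excludes flat segments, $V$ is hereditarily H-l.s.c. by Theorem 3.3 and Proposition 2.4(ii).

Suppose that (H) fails for $x,z$. Then $z$ blocks $x$, and $x\in V_W(0)$ for the associated tilt. If $V$ is H-l.s.c. at $0$, Lemma 3.2(i) gives $V(0)\subset\{z\}$. If $V$ is H-u.s.c. at $0$, Lemma 3.2(ii) gives $x\in\operatorname{cl}V(0)$. As $x\ne z$, the mapping $V$ is not H-continuous at $0$.

(ii) Condition (U) implies $V(K',G)=V_W(K',G)$ for every $K'$ as above. So sufficiency follows from Theorems 3.3 and 3.5(i).

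Conversely, let $V$ be continuous at $0$ for every tilt. By Theorem 3.3, there is no flat segment. If (U) failed for $x,z$, then $x\in V_W(0)\setminus V(0)$ for the associated tilt. The open set $X\setminus\{x\}$ would contain $V(0)$. By Lemma 3.2(ii), it would contain no $V(\mu)$ with $\mu<0$, a contradiction. □

**Corollary 3.7.** *Under the hypotheses listed in Remark 2.7, $V$ is l.s.c. and H-continuous on $\Lambda$. It is continuous at every $\mu_0$ for which $V(\mu_0)$ is closed. If $V(\mu_0)$ is not closed and $X^*$ separates points, then upper semicontinuity fails for some perturbation of $(A(\mu_0),F(\cdot,\cdot,\mu_0))$ that satisfies the same hypotheses.*

*Proof.* Condition (H) holds at every parameter. By (3.4), $V(\mu_0)$ is closed if and only if it equals $V_W(\mu_0)$. Now apply Theorems 3.3, 3.5 and 3.6. The perturbation (3.3) only adds the $C$-convex term $\mu h(\cdot)e$ to $\psi(\cdot,\mu_0)$, so it preserves the hypotheses. □

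In finite dimensions, lower semicontinuity needs neither boundedness nor coercivity. In the next statement, $V$ and (L) are defined by the same formulas on closed convex sets.

**Corollary 3.8.** *Let $X=\mathbb R^n$. Let $A$ be l.s.c., with closed graph and nonempty convex values. Let $F$ be continuous on $\mathcal D$, with $F(x,x,\mu)=0$ and $F(x,\cdot,\mu)$ $C$-convex. If $F(\cdot,\cdot,\mu_0)$ satisfies (L) on $A(\mu_0)$, then $V$ is l.s.c. at $\mu_0$.*

*Proof.* Let $U$ be an open ball centered at $x\in V(\mu_0)$. The set $\{\mu\mid A(\mu)\cap U\ne\emptyset\}$ is an open neighborhood of $\mu_0$. On it, define
$$A'(\mu)=A(\mu)\cap\operatorname{cl}U=\operatorname{cl}(A(\mu)\cap U),$$
where the two expressions agree by convexity. The first shows that $A'$ is u.s.c. with compact convex values, and the second that $A'$ is l.s.c.

By (L), no point of $A'(\mu_0)$ blocks $x$. For $\mu$ near $\mu_0$, Lemma 3.1 gives $z\in A(\mu)\cap U$ and $f\in\Gamma$ with $f(F(z,\cdot,\mu))\ge0$ on $A'(\mu)$. So $z$ is a local, hence global, minimizer of the convex function $f(F(z,\cdot,\mu))$ on $A(\mu)$. Therefore $z\in V(\mu)\cap U$. □

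**Example 3.9.** (a) Let $K=[-1,1]$, $C=\mathbb R^2_+$ and $G(x,y)=(0,\,x(y-x))$. This system is $C$-monotone and has no flat segment, but (H) fails because $0$ blocks $1$. Together with Example 3.4, this shows that the three hereditary properties in Theorems 3.3 and 3.6 are distinct.

(b) With the same $K$ and $C$, let $G(x,y)=(y-x,\,x-y)$. Conditions (H) and (U) hold vacuously, so $V$ is hereditarily continuous. Yet $G(x,y)+G(y,x)=0$, and $G$ is affine in each variable. For $f=(1,1)$ and any tilt, $V_f(0)$ is the whole segment, while $V_f(\mu)$ is one endpoint for $\mu\ne0$. Arguments based on the lower semicontinuity of every $V_f$ therefore do not apply.

(c) Condition (P) cannot be omitted from Theorem 3.3. Let $C=\mathbb R_+$, $A(\mu)=[-1,1]$ and $F(x,y,\mu)=(x^2+\mu)(y-x)$ for $\mu\in[0,1]$. There is no flat segment at $\mu=0$. However, $V(0)=\{-1,0\}$ and $V(\mu)=\{-1\}$ for $\mu>0$.

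(d) The necessity in Theorem 3.3 concerns hereditary stability, not one constraint set alone. Let $C=\mathbb R_+$, $K=[-1,1]^2$ and $G(x,y)=\|y\|_1-\|x\|_1$. Flat segments exist. But for every perturbation of $(K,G)$, the mapping $V=V_W$ is u.s.c. with nonempty values and $V(\mu_0)=\{0\}$. It is therefore continuous at $\mu_0$.

## 4 Continuity Criteria for the Weak Efficient Solution Set

The condition that governs the Hausdorff continuity of $V$ also governs the continuity of $V_W$.

**Theorem 4.1.** *Let $\operatorname{int}C\ne\emptyset$ and let $(K,G)$ be a system satisfying (P). The following statements are equivalent:*

(i) *(H) holds;*

(ii) *$V_W$ is hereditarily continuous and hereditarily H-continuous;*

(iii) *$V_W$ is l.s.c. at $0$ for every tilt.*

*Proof.* Assume (H), and consider a perturbation of $(K',G)$ at $\mu_0$, where $K'\subset K$. No point of $K'$ blocks a point of $V_W(K',G)$, so $V_W$ is l.s.c. at $\mu_0$ by Lemma 3.1. By Proposition 2.4, it is also H-l.s.c. and u.s.c., hence H-u.s.c. This proves (ii), which clearly implies (iii).

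If (H) fails for $x,z$, then $x\in V_W(0)$ for the associated tilt. By Lemma 3.2(i), $V_W(\mu)\subset\{z\}$ for $\mu>0$. So (iii) fails. □

**Remark 4.2.** Theorem 4.1 remains true if $C^\sharp=\emptyset$. In the proof of Lemma 3.1, take any $g\in C^*\setminus\{0\}$. The functional $p$ constructed there belongs to $C^*$ and satisfies $p(e)\ge g(e)>0$, so the point $z$ is weakly efficient. No other step uses $C^\sharp$. Thus Theorem 4.1 contains the continuity assertion of [6, Theorem 4.2].

**Remark 4.3.** Let $X=\mathbb R^n$, $C=\mathbb R^q_+$ and $G(x,y)=(\langle T_i(x),y-x\rangle)_{i=1}^q$, where the $T_i:K\to\mathbb R^n$ are continuous and monotone. A segment $[x,z]$ with $x\neq z$ is flat exactly when
$$\langle T_i(u),z-x\rangle=0\quad\text{for all }i\text{ and all }u\in[x,z].$$
So $V$ is hereditarily l.s.c. if $T_1(u),\dots,T_q(u)$ span $\mathbb R^n$ for each $u$. The same is true if a single $T_i$ is strictly monotone, and then (M) holds as well. By Example 3.9(a), one strictly monotone component is not enough for $V_W$.

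## 5 Continuity Criteria for Proper Efficient Solution Sets

We use the proper efficiency notions of Gong [11], which are recalled in [6, Section 5]. For a system, each set $G(x,K)+C$ is convex. Under this convexity, [11, Theorems 2.1 and 2.3] give the following descriptions.

- The globally efficient solutions form $V_\Gamma$ with $\Gamma=C^\sharp$.
- The Henig efficient solutions with respect to a base $B$ of $C$ form $V_\Gamma$ with $\Gamma=\{f\in C^\sharp\mid\inf_Bf>0\}$.
- If $C$ has a bounded base, the super efficient solutions form $V_\Gamma$, where $\Gamma$ is the interior of $C^*$ in the strong topology.
- If $C$ has a weakly compact base, the cone-Benson efficient solutions are the super efficient solutions.

Each of these sets $\Gamma$ is a nonempty convex subset of $C^\sharp$ with $\Gamma+C^*\subset\Gamma$. The results of this section and the next therefore apply to all four notions.

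**Theorem 5.1.** *Let $(K,G)$ be a system satisfying (P).*

(i) *$V_\Gamma$ is hereditarily l.s.c. if and only if $K$ contains no flat segment. In that case $V_\Gamma(K,G)$ is dense in $V(K,G)$.*

(ii) *If $\operatorname{int}C\ne\emptyset$ and (H) holds, then $V_\Gamma$ is hereditarily H-continuous.*

*Proof.* (i) If there is no flat segment, then (L) holds. So no efficient solution of a system $(K',G)$ with $K'\subset K$ is blocked by a point of $K'$. Lemma 3.1 gives both lower semicontinuity and density. If $[x,z]$ is flat, then $x\in V_g(0)\subset V_\Gamma(0)$ for the associated tilt. But $V_\Gamma(\mu)\subset\{z\}$ for $\mu>0$ by Lemma 3.2(i).

(ii) By (i) and Proposition 2.4(ii), $V_\Gamma$ is hereditarily H-l.s.c. Consider a perturbation of $(K',G)$ at $\mu_0$ and an open neighborhood $B_0$ of $0$. By (3.4), the open set $V_\Gamma(\mu_0)+B_0$ contains $V_W(\mu_0)$. For $\mu$ near $\mu_0$, it then contains $V_W(\mu)$, and hence $V_\Gamma(\mu)$. □

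**Remark 5.2.** In Example 3.4, all four proper efficient solution sets equal $V(\mu)$. So H-continuity cannot be replaced by continuity in Theorem 5.1(ii). The upper semicontinuity assertions of [6, Theorems 5.1–5.3] fail for the same reason.

## 6 Continuous Selections of the Solution Sets

We now strengthen lower semicontinuity to an extension property. The first lemma is a separation argument in the spirit of Arrow, Barankin and Blackwell [2].

**Lemma 6.1.** *Let $(K,G)$ be a system. Suppose that (M) holds and $x\in V(K,G)$, or that (M°) holds and $x\in V_W(K,G)$. For every compact set $E\subset K\setminus\{x\}$, there is $f\in\Gamma$ such that*
$$f\big(G(w,m(w,x))\big)<0,\qquad\forall w\in E.$$

*Proof.* We may assume that $E\ne\emptyset$. It suffices to find such an $f$ in $C^*$, because $g+kf\in\Gamma$ then works for large $k$. Write $m_w=m(w,x)$ and $d(w)=G(x,m_w)+G(w,m_w)$.

In the second case, separate the convex set $G(x,K)+C$ from $-\operatorname{int}C$. This gives $f\in C^*\setminus\{0\}$ with $f(G(x,\cdot))\ge0$ on $K$. Then $f(G(w,m_w))\le f(d(w))<0$ on $E$.

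In the first case, put
$$\delta=\min_{w\in E}\big(-g(d(w))\big)>0,\qquad D=\{y\in K\mid g(G(x,y))\le-\delta\}.$$
For $y\in D$ we have $G(x,y)\ne0$, and hence $G(x,y)\notin-C$ by efficiency. Since $D$ is compact, there are $f_1,\dots,f_n\in C^*$, with $n\geq0$, such that
$$\text{for each }y\in D\text{ there is }i\geq1\text{ with }f_i(G(x,y))>0. \tag{6.1}$$
Let $f_0=g$ and $\Phi=(f_0,\dots,f_n)$. Let $Q\subset\mathbb R^{n+1}$ be the convex hull of $\{\Phi(G(w,m_w))\mid w\in E\}$, which is compact.

We claim that $Q\cap\mathbb R^{n+1}_+=\emptyset$. Otherwise some convex combination $\sum_ja_j\Phi(G(w_j,m_{w_j}))$ has nonnegative coordinates. For $b=\sum_ja_jm_{w_j}\in K$ and every $i$, we then have
$$f_i(G(x,b))\le\sum_ja_jf_i(G(x,m_{w_j}))\le\sum_ja_jf_i(d(w_j)).$$
The right side is at most $-\delta$ for $i=0$ and at most $0$ for $i\ge1$. So $b\in D$ violates (6.1), and the claim is proved.

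Strict separation now gives $c\in\mathbb R^{n+1}_+$ with $\langle c,q\rangle<0$ for all $q\in Q$. The functional $f=\sum_{i=0}^nc_if_i$ has the required property. □

Call a mapping $p$ from an open set $\Omega\subset\Lambda$ into $\Gamma$ a *weight field* if, near each point of $\Omega$, it is a finite linear combination of fixed elements of $Y^*$ with continuous coefficients. For constant weights and strictly monotone systems, the next lemma is [6, Lemma 3.1]; see also [14].

**Lemma 6.2.** *Let $(A,F)$ be a parametric system satisfying (M) at every parameter. For $f\in\Gamma$, the set $V_f(\mu)$ consists of one point $x(f,\mu)$. If $p$ is a weight field on $\Omega$, then $\mu\mapsto x(p(\mu),\mu)$ is continuous on $\Omega$.*

*Proof.* The set $V_f(\mu)$ is nonempty by Proposition 2.3. If it contained distinct points $x,z$ with midpoint $m$, then $f(F(x,m,\mu)+F(z,m,\mu))\ge0$, contrary to (M).

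Suppose that continuity fails at $\mu_0\in\Omega$. By Proposition 2.4(i), there is a net $\mu_\alpha\to\mu_0$ such that $x_\alpha=x(p(\mu_\alpha),\mu_\alpha)$ converges to some $z\in A(\mu_0)$ other than $x(p(\mu_0),\mu_0)$. Then $p(\mu_0)(F(z,y,\mu_0))<0$ for some $y\in A(\mu_0)$. The function $(u,v,\mu)\mapsto p(\mu)(F(u,v,\mu))$ is continuous, and $A$ is l.s.c. So for large $\alpha$ there is $y_\alpha\in A(\mu_\alpha)$ with $p(\mu_\alpha)(F(x_\alpha,y_\alpha,\mu_\alpha))<0$. This contradicts the definition of $x_\alpha$. □

**Theorem 6.3.** *Let $(A,F)$ be a parametric system over a metric space $\Lambda$. Let $\Lambda_0\subset\Lambda$ be closed and let $s_0:\Lambda_0\to X$ be continuous. Assume one of the following:*

(a) *(M) holds at every parameter, and $s_0(\nu)\in V(\nu)$ for all $\nu\in\Lambda_0$;*

(b) *$\operatorname{int}C\ne\emptyset$, (M°) holds at every parameter, and $s_0(\nu)\in V_W(\nu)$ for all $\nu\in\Lambda_0$.*

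*Then $s_0$ has a continuous extension $s:\Lambda\to X$ such that $s(\mu)\in V_\Gamma(\mu)\subset V(\mu)$ for all $\mu\notin\Lambda_0$.*

*Proof.* If $\Lambda_0=\emptyset$, take $s=x(g,\cdot)$. Let $\Lambda_0\ne\emptyset$. We use partitions of unity as in [20], but apply them to the functionals instead of the solutions.

*Step 1: measuring the deviation from $s_0$.* Define on $\mathcal D$
$$\rho(x,z,\mu)=-g\big(F(x,m(x,z),\mu)+F(z,m(x,z),\mu)\big). \tag{6.2}$$
This function is continuous. By (M), it is nonnegative and vanishes exactly when $x=z$.

The graph $\mathcal A$ of $A$ is a Hausdorff space. Its projection onto $\Lambda$ has compact fibers and is closed by Proposition 2.4(i), so it is a perfect mapping. A perfect preimage of a paracompact space is paracompact [9, Theorem 5.1.35], and hence $\mathcal A$ is normal. Tietze's theorem gives a continuous function $r:\mathcal A\to[0,\infty)$ with
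$$r(\nu,w)=\rho(w,s_0(\nu),\nu),\qquad\nu\in\Lambda_0,\ w\in A(\nu).$$

*Step 2: weight fields of accuracy $1/n$.* Fix $n\ge1$. For $\nu\in\Lambda_0$, the compact set $\{w\in A(\nu)\mid r(\nu,w)\ge1/n\}$ does not contain $s_0(\nu)$. Apply Lemma 6.1 to this set, and then Proposition 2.4(iii) with $Z=\{r\ge1/n\}$. We obtain $f_\nu\in\Gamma$ and open neighborhoods $O_\nu$ of $\nu$ and $W_\nu$ of $s_0(\nu)$ such that
$$f_\nu\big(F(w,m(w,u),\mu)\big)<0 \tag{6.3}$$
whenever $\mu\in O_\nu$, $u\in A(\mu)\cap W_\nu$, $w\in A(\mu)$ and $r(\mu,w)\ge1/n$. Shrink $O_\nu$ so that $s_0(O_\nu\cap\Lambda_0)\subset W_\nu$. Add one more index $*$, with $O_*=\Lambda\setminus\Lambda_0$, $f_*=g$ and $W_*=\emptyset$. For this index, (6.3) holds vacuously.

Choose a continuous partition of unity $\{\beta_i\}$ on $\Lambda$ whose closed supports form a locally finite family and satisfy $\operatorname{supp}\beta_i\subset O_i$. Put
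$$p_n(\mu)=\sum_i\beta_i(\mu)f_i,\qquad Q_n(\mu)=\bigcap\{W_i\mid\mu\in\operatorname{supp}\beta_i\}.$$
Since $\Gamma$ is convex, $p_n$ is a weight field on $\Lambda$. Each set $Q_n(\mu)$ is open. By local finiteness, $Q_n(\mu')\supset Q_n(\mu)$ for $\mu'$ near $\mu$. Moreover, $s_0(\nu)\in Q_n(\nu)$ for $\nu\in\Lambda_0$. From (6.3) we get
$$p_n(\mu)\big(F(w,m(w,u),\mu)\big)<0\quad\text{if }u\in A(\mu)\cap Q_n(\mu),\ w\in A(\mu),\ r(\mu,w)\ge\tfrac1n. \tag{6.4}$$

*Step 3: joining the weight fields.* For $n\ge1$, let
$$N_n=\Big\{\mu\in\Lambda\ \Big|\ \operatorname{dist}(\mu,\Lambda_0)<\tfrac1n,\ \ A(\mu)\cap Q_1(\mu)\cap\dots\cap Q_{n+1}(\mu)\ne\emptyset\Big\}.$$
These sets decrease and contain $\Lambda_0$. They are open, by Step 2 and the lower semicontinuity of $A$. Choose continuous functions $\chi_n:\Lambda\to[0,1]$ equal to $1$ on $\Lambda_0$ and to $0$ outside $N_n$.

On $\Omega=\Lambda\setminus\Lambda_0$, the sum $\tau=\sum_{n\ge1}\chi_n$ is locally finite and therefore continuous. It tends to $\infty$ as $\mu\in\Omega$ approaches a point of $\Lambda_0$. If $\tau(\mu)\ge n$, then $\mu\in N_n$, since otherwise $\chi_k(\mu)=0$ for all $k\ge n$.

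Let $p_0\equiv g$, and define on $\Omega$
$$p(\mu)=\sum_{n\ge0}\max\{0,\,1-|\tau(\mu)-n|\}\,p_n(\mu),\qquad s(\mu)=x(p(\mu),\mu).$$
When $n\le\tau(\mu)<n+1$, the functional $p(\mu)$ is a convex combination of $p_n(\mu)$ and $p_{n+1}(\mu)$. The sum is locally finite, so $p$ is a weight field on $\Omega$. By Lemma 6.2, $s$ is continuous on $\Omega$, and $s(\mu)\in V_\Gamma(\mu)$ there. Put $s=s_0$ on $\Lambda_0$.

*Step 4: continuity at the points of $\Lambda_0$.* Let $\mu\in\Omega$ and $1\le n\le\tau(\mu)<n+1$. Since $\mu\in N_n$, there is $u\in A(\mu)\cap Q_n(\mu)\cap Q_{n+1}(\mu)$. Suppose that $r(\mu,s(\mu))\ge1/n$. By (6.4), both $p_n(\mu)$ and $p_{n+1}(\mu)$ are negative at $F(s(\mu),m(s(\mu),u),\mu)$. Then so is $p(\mu)$, contrary to $s(\mu)\in V_{p(\mu)}(\mu)$. Hence $r(\mu,s(\mu))<1/n$.

Also $r(\mu,s(\mu))=0$ on $\Lambda_0$. Thus $r(\mu,s(\mu))\to0$ as $\mu\to\nu\in\Lambda_0$. If $s$ were discontinuous at $\nu$, Proposition 2.4(i) would give a net $\mu_\alpha\to\nu$ with $s(\mu_\alpha)\to w\in A(\nu)\setminus\{s_0(\nu)\}$. Then $\rho(w,s_0(\nu),\nu)=r(\nu,w)=0$, which is impossible. □

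Taking a single point for $\Lambda_0$, we see that a continuous selection of $V$ passes through every efficient solution, proper or not. By Remark 2.7, both cases of the theorem apply under the hypotheses of [6, Theorem 3.3].

**Corollary 6.4.** *Let $(K,G)$ be a system. Suppose that (M) holds and $V_\Gamma(K,G)\subset T\subset V(K,G)$, or that (M°) holds and $V_\Gamma(K,G)\subset T\subset V_W(K,G)$. Then $T$ is an absolute retract for metrizable spaces. In particular, it is contractible and locally contractible.*

*Proof.* Define $\rho$ by (6.2), with $G$ in place of $F$. The mapping $x\mapsto\rho(x,\cdot)$ is a continuous injection of the compact set $K$ into the Banach space of continuous functions on $K$. So $K$ and $T$ are metrizable.

Apply Theorem 6.3 to the constant family $(K,G)$ over an arbitrary metric space. It shows that every continuous mapping into $T$ from a closed subset extends to a continuous mapping of the whole space into $T$. Hence $T$ is an absolute retract. □

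**Remark 6.5.** Condition (M) can hold for cones with empty interior. Let $K\subset\mathbb R^n$, $Y=L^2(0,1)$, $C=L^2_+(0,1)$ and $G(x,y)(\omega)=\langle T(x,\omega),y-x\rangle$, where $x\mapsto T(x,\cdot)$ is continuous into $L^2((0,1);\mathbb R^n)$. Suppose that $T(\cdot,\omega)$ is monotone for almost all $\omega$, and strictly monotone for $\omega$ in a set of positive measure. Then (M) holds by Proposition 2.6(iii).

Condition (M) is not claimed to be necessary for the extension property. We do not know whether it can be replaced by (L) in Theorem 6.3(a).

## References

[1] L.Q. Anh and N.V. Hung, Gap functions and Hausdorff continuity of solution mappings to parametric strong vector quasiequilibrium problems, *J. Ind. Manag. Optim.* 14 (2018) 65–79.

[2] K.J. Arrow, E.W. Barankin and D. Blackwell, Admissible points of convex sets, in *Contributions to the Theory of Games II*, Princeton University Press, Princeton, 1953, pp. 87–91.

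[3] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.* 177 (1968) 283–301.

[4] B. Chen and Y. Han, Contractibility of the solution sets for set optimization problems, arXiv:2311.15185 (2023).

[5] B. Chen and N.J. Huang, Continuity of the solution mapping to parametric generalized vector equilibrium problems, *J. Global Optim.* 56 (2013) 1515–1528.

[6] C.R. Chen and S.J. Li, On the solution continuity of parametric generalized systems, *Pac. J. Optim.* 6 (2010) 141–151.

[7] C.R. Chen, S.J. Li and K.L. Teo, Solution semicontinuity of parametric generalized vector equilibrium problems, *J. Global Optim.* 45 (2009) 309–318.

[8] Y.H. Cheng and D.L. Zhu, Global stability results for the weak vector variational inequality, *J. Global Optim.* 32 (2005) 543–550.

[9] R. Engelking, *General Topology*, Heldermann, Berlin, 1989.

[10] K. Fan, A minimax inequality and applications, in *Inequalities III*, O. Shisha (ed.), Academic Press, New York, 1972, pp. 103–113.

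[11] X.H. Gong, Connectedness of the solution sets and scalarization for vector equilibrium problems, *J. Optim. Theory Appl.* 133 (2007) 151–161.

[12] X.H. Gong, Continuity of the solution set to parametric weak vector equilibrium problems, *J. Optim. Theory Appl.* 139 (2008) 35–46.

[13] X.H. Gong and J.C. Yao, Connectedness of the set of efficient solutions for generalized systems, *J. Optim. Theory Appl.* 138 (2008) 189–196.

[14] X.H. Gong and J.C. Yao, Lower semicontinuity of the set of efficient solutions for generalized systems, *J. Optim. Theory Appl.* 138 (2008) 197–205.

[15] Y. Han and X.H. Gong, Lower semicontinuity of solution mapping to parametric generalized strong vector equilibrium problems, *Appl. Math. Lett.* 28 (2014) 38–41.

[16] G.M. Lee, D.S. Kim, B.S. Lee and N.D. Yen, Vector variational inequality as a tool for studying vector optimization problems, *Nonlinear Anal.* 34 (1998) 745–765.

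[17] S.J. Li and Z.M. Fang, Lower semicontinuity of the solution mappings to a parametric generalized Ky Fan inequality, *J. Optim. Theory Appl.* 147 (2010) 507–515.

[18] S.J. Li, H.M. Liu, Y. Zhang and Z.M. Fang, Continuity of the solution mappings to parametric generalized strong vector equilibrium problems, *J. Global Optim.* 55 (2013) 597–610.

[19] D.T. Luc, *Theory of Vector Optimization*, Springer, Berlin, 1989.

[20] E. Michael, Continuous selections I, *Ann. of Math.* 63 (1956) 361–382.

[21] Z.Y. Peng, X.M. Yang and J.W. Peng, On the lower semicontinuity of the solution mappings to parametric weak generalized Ky Fan inequality, *J. Optim. Theory Appl.* 152 (2012) 256–264.

[22] M.M. Wong, Lower semicontinuity of the solution map to a parametric vector variational inequality, *J. Global Optim.* 46 (2010) 435–446.

[23] Y.D. Xu and P.P. Zhang, Connectedness of solution sets of strong vector equilibrium problems with an application, *J. Optim. Theory Appl.* 178 (2018) 131–152.
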